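\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\def\bA{\boldsymbol{A}}
\def\bG{\boldsymbol{G}}
\def\bI{\boldsymbol{I}}
\def\bM{\boldsymbol{M}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\ba{\boldsymbol{a}}
\def\ta{\tilde{\boldsymbol{a}}}
\def\bff{\boldsymbol{f}}
\def\bg{\boldsymbol{g}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bx{\boldsymbol{x}}
\def\bzero{\boldsymbol{0}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Superlinear Convergence for Smoothed Rank-one Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Maunu and Abreu that Bures-Wasserstein gradient descent with dynamic smoothing converges superlinearly for real Gaussian phase retrieval. Each step multiplies the error by an explicit symmetric matrix, which we control with scalar inequalities and one bound on weighted sample covariances. No second derivative is needed. The same argument lowers the sample size from order $d\log^2 d$ to order $d\log d$ and allows an initialization radius independent of the dimension $d$.
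\end{abstract}

\section{Introduction}

In phase retrieval, one observes the magnitudes of linear measurements of a signal and must reconstruct the signal from them. Such data arise in crystallography and optics, where detectors record only intensity. In the real case, the unknown is a vector $\bu_\star\in\R^d$ and the data are $y_i=|\ba_i^T\bu_\star|$, $i=1,\dots,n$. Since $y_i^2$ is linear in $\bu_\star\bu_\star^T$, this is also a rank-one matrix recovery problem.

Maunu, Le Gouic and Rigollet \cite{MLR} approached it through optimal transport and obtained an algorithm called Bures-Wasserstein gradient descent (BWGD). Maunu and Abreu \cite{MA} identified rank-one BWGD with a nonsmooth Newton method and proposed a dynamically smoothed version, BWGD-DS. Their main theorem states that BWGD-DS converges superlinearly from a good initial point. Their argument, the only one we know of, seeks to prove local strong convexity. It uses two propositions and eight lemmas, including uniform counts of nearly orthogonal sensing vectors and a union bound over submatrices.

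This paper proves the theorem without convexity. The gradient of the smoothed loss is exactly a weighted sample covariance matrix applied to the error. The weights are at most one, and they tend to one as the error and the smoothing vanish. It therefore suffices to show that this matrix is positive definite near the solution.

\subsection{Contributions}

\begin{itemize}
\item \textbf{A short proof}: We derive \cite[Theorem 1]{MA} from one proposition and two lemmas, all proved below. Beyond elementary probability, we use three textbook facts, stated in Section \ref{subsubsec:gauss}.
\item \textbf{Weaker hypotheses}: Order $d\log d$ samples and a constant initialization radius suffice, in place of $d\log^2d$ and $1/\log^8d$.
\item \textbf{A repair}: The strong convexity constant claimed in \cite[Proposition 1]{MA} cannot hold in high dimension, as we explain in Section \ref{subsec:thm}. Our proof shows that the theorem is nevertheless true.
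\end{itemize}

\subsection{Notation}

Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\preceq$ for the semidefinite order. Unmarked sums and maxima over $i$ run from $1$ to $n$. The letters $c,C,K,K_0,\delta$ denote positive absolute constants.

\section{Background}

Section \ref{subsec:problem} fixes the coordinates in which the algorithm runs, and Section \ref{subsec:related} describes the earlier work on which we draw.

\subsection{Problem Formulation}
\label{subsec:problem}

Let $\bSigma=\frac1n\sum_i\ba_i\ba_i^T$, which we take to be invertible. The whitened sensing vectors and the whitened signal are
\[
\ta_i=\bSigma^{-1/2}\ba_i,\qquad \bx=\bSigma^{1/2}\bu_\star .
\]
They satisfy
\begin{equation}\label{eq:white}
\frac1n\sum_i\ta_i\ta_i^T=\bI,\qquad y_i=|\ta_i^T\bx|.
\end{equation}
BWGD-DS runs in these coordinates, so its target is $\bx$, and an iterate $\bu$ gives the estimate $\bSigma^{-1/2}\bu$ of $\bu_\star$. The analysis in \cite{MA} writes $\bu_\star$ for the signal in both coordinate systems. We keep the two symbols apart.

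\subsection{Related Work}
\label{subsec:related}

\textbf{Nonconvex and Newton-type methods.} Local linear convergence under Gaussian measurements is known for Wirtinger flow \cite{CLS} and for alternating projections \cite{Wal}. Gao and Xu \cite{GX} obtained quadratic convergence for a Gauss-Newton method.

\textbf{Smoothed amplitude losses.} The closest argument to ours is that of Gao, Sun, Wang and Xu \cite{GSWX}. They prove linear convergence when the $i$th term is smoothed by $\alpha y_i^2$, for fixed $\alpha\in[0.37,29]$. The proofs of their Lemmas II.2 and II.3 contain three steps that we also use: rationalizing the difference of square roots, the pointwise estimate that gives $w_i\le1$ below, and sorting the measurements by the size of the error relative to $y_i$. Cai, Huang, Li and Wang \cite{CHLW} describe the global landscape for related smoothings with a fixed parameter. Here the parameter tends to zero, and our estimates hold for all of its values at once.

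\textbf{Gaussian matrices.} Our weighted covariance bound, Lemma \ref{lem:gauss}(b), is an instance of Chevet's inequality \cite[Section 8.7]{Ver}. We prove it directly by the standard net argument.

\section{Method}

We recall the algorithm of \cite{MA} in Section \ref{subsec:algo} and factor its gradient in Section \ref{subsec:factor}.

\subsection{Objective Function and Algorithm}
\label{subsec:algo}

For $\bu\in\R^d$ and $\epsilon>0$, put
\begin{align*}
s_i&=\ta_i^T\bu, & S_i&=\sqrt{s_i^2+\epsilon\|\ta_i\|^2},\\
z_i&=\ta_i^T\bx, & Z_i&=\sqrt{z_i^2+\epsilon\|\ta_i\|^2}.
\end{align*}
The smoothed objective is $F_\epsilon(\bu)=\frac1{2n}\sum_i(S_i-Z_i)^2$. With its theoretical smoothing rule, BWGD-DS is the iteration
\begin{equation}\label{eq:algo}
\bu_{t+1}=\bu_t-\frac{\nabla F_{\epsilon_t}(\bu_t)}{1+\epsilon_t},\qquad
\epsilon_t=2\sqrt{\frac{\|\bu_t-\bx\|}{\|\bx\|}}.
\end{equation}

\subsection{Factored Gradient}
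\label{subsec:factor}

Since $S_i^2-Z_i^2=(s_i+z_i)\,\ta_i^T(\bu-\bx)$, we have
\begin{equation}\label{eq:factor}
\nabla F_\epsilon(\bu)=\frac1n\sum_i(S_i-Z_i)\frac{s_i}{S_i}\,\ta_i=\bM_\epsilon(\bu)(\bu-\bx),
\end{equation}
where
\[
\bM_\epsilon(\bu)=\frac1n\sum_iw_i\,\ta_i\ta_i^T,\qquad
w_i=\frac{s_i}{S_i}\cdot\frac{s_i+z_i}{S_i+Z_i}.
\]
By \eqref{eq:white}, the eigenvalues of $\bM_\epsilon(\bu)$ lie between $\min_iw_i$ and $\max_iw_i$.

\section{Theoretical Analysis}

The assumptions and the theorem appear in Sections \ref{subsec:assump} and \ref{subsec:thm}. Section \ref{subsec:proof} deduces the theorem from a lower bound on $\bM_\epsilon$, which is proved in Section \ref{subsec:supp}.

\subsection{Assumptions}
\label{subsec:assump}

The measurement model is the one used in \cite{MA}.

\begin{assumption}[Noiseless Observations]\label{as:1}
The signal $\bu_\star\in\R^d$ is fixed and nonzero, and $y_i=|\ba_i^T\bu_\star|$ for each $i$.
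\end{assumption}

\begin{assumption}[Gaussian Measurements]\label{as:2}
The vectors $\ba_1,\dots,\ba_n$ are independent with law $N(\bzero,\bI)$.
\end{assumption}

The initial point may depend on the data, and it may be close to the signal in either coordinate system.

\begin{assumption}[Initialization]\label{as:3}
Either $\|\bu_0-\bx\|\le\delta\|\bx\|$ or $\|\bu_0-\bu_\star\|\le\delta\|\bu_\star\|$.
\end{assumption}

\subsection{Main Theorem}
\label{subsec:thm}

Write $\Delta_t=\|\bu_t-\bx\|$ and $r=\min_iy_i/\|\ta_i\|$. Almost surely $r>0$, and we assume this throughout.

\begin{theorem}\label{thm:main}
There are absolute constants $C,\delta>0$ with the following property. Let Assumptions \ref{as:1} and \ref{as:2} hold, with $d\ge5$ and $n\ge Cd\log d$. With probability at least $1-3/n-3e^{-2d}$, for every $\bu_0$ satisfying Assumption \ref{as:3} there is a sequence $\kappa_t\searrow1$ such that the iterates \eqref{eq:algo} obey
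\begin{equation}\label{eq:main}
\Delta_t^2\le\Big[\prod_{j=1}^t\Big(1-\frac2{\kappa_j+1}\Big)\Big]\Delta_0^2\qquad\text{for all }t\ge1.
\end{equation}
Moreover, as soon as $\Delta_t\le r/2$,
\begin{equation}\label{eq:fast}
\Delta_{t+1}\le(1+4/r^2)\,\epsilon_t\Delta_t .
\end{equation}
\end{theorem}

We compare this with \cite[Theorem 1]{MA} on three points.\footnote{The product is printed in \cite{MA} with $\kappa_t$ in every factor. That version also follows, because the running geometric means of the factors in \eqref{eq:main} decrease to zero.} None of these remarks is used in the proof.

\textbf{Sample size and initialization:} The regime of \cite{MA}, with $n$ of order $d\log^2d$ and relative initial error $O(1/\log^8d)$, satisfies our hypotheses for all large $d$. No separate condition on $\epsilon_0$ is needed. The spectral method of \cite{GX} reaches any fixed relative accuracy, up to the sign of $\bu_\star$, from order $d$ samples; see \cite[Lemma II.1]{GSWX}.

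\textbf{Convergence rate:} Inequality \eqref{eq:fast} gives $\Delta_{t+1}^2=O(\Delta_t^3)$ as $t\to\infty$. In particular, the recursion $\Delta_{t+1}^2\le2\Delta_t^{5/2}$ noted in \cite{MA} holds for all large $t$.

\textbf{Early iterations:} By \eqref{eq:factor}, the Hessian of $F_\epsilon$ at $\bx$ is $\bM_\epsilon(\bx)$. Its trace is
\[
\frac1n\sum_i\frac{y_i^2\|\ta_i\|^2}{y_i^2+\epsilon\|\ta_i\|^2}\le\frac{\|\bx\|^2}{\epsilon}.
\]
When $\|\bx\|$ is of order one and $\epsilon$ is of order $1/\log^4d$, its least eigenvalue is therefore $O(\log^4d/d)$. This rules out the lower bound $1/32-2\epsilon$ of \cite[Proposition 1]{MA}. The statement of the theorem is unaffected, since it places no bound on $\kappa_1$. The same computation explains the term $\epsilon d$ in Proposition \ref{prop:pd} below.

\subsection{Proof of Theorem \ref{thm:main}}
\label{subsec:proof}

We first bound the individual weights, then state the bound on $\bM_\epsilon$, and finally iterate. The weight $w_i$ is compared with
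\[
p_i=\frac{y_i^2}{y_i^2+4\epsilon\|\ta_i\|^2},
\]
which does not depend on $\bu$.

\begin{lemma}\label{lem:weights}
We always have $-p_i\le w_i\le1$. If $|s_i-z_i|\le y_i/2$, then $w_i\ge p_i$.
\end{lemma}

\begin{proof}
Put $\lambda=\epsilon\|\ta_i\|^2$ and drop the index. Changing the signs of both $s$ and $z$ if necessary, assume $z=y$. The bound $w\le1$ follows from $|s|\le S$ and $z\le Z$.

If $w<0$, then $-z<s<0$. The number $m=|s|(z-|s|)$ satisfies both $m\le SZ$ and $m\le z^2/4$, so
\[
-w=\frac{m}{S^2+SZ}\le\frac{m}{\lambda+m}\le p .
\]

If $|s-z|\le z/2$, then $s\ge z/2$. The function $v\mapsto v/\sqrt{v^2+\lambda}$ is increasing and equals $\sqrt p$ at $z/2$. Hence $s\ge\sqrt p\,S$ and $z\ge\sqrt p\,Z$, which gives $w\ge p$.
\end{proof}

\begin{proposition}\label{prop:pd}
There are absolute constants $C>0$ and $c,\delta\in(0,1)$ such that, under Assumptions \ref{as:1} and \ref{as:2} with $d\ge5$ and $n\ge Cd\log d$, the following holds with probability at least $1-3/n-3e^{-2d}$. We have $\|\bx-\bu_\star\|\le\delta\|\bu_\star\|$, and
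\[
\bM_\epsilon(\bu)\succeq\frac{c}{1+\epsilon d/\|\bu_\star\|^2}\,\bI
\]
for all $\epsilon>0$ and all $\bu$ with $\|\bu-\bx\|\le2\delta\|\bu_\star\|$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Proposition \ref{prop:pd}. Either form of Assumption \ref{as:3} gives $\Delta_0\le2\delta\|\bu_\star\|$. We may assume $\Delta_0>0$, since $\bx$ is a fixed point of \eqref{eq:algo}. By \eqref{eq:factor},
\[
\bu_{t+1}-\bx=\bG_t(\bu_t-\bx),\qquad
\bG_t=\bI-\frac{\bM_{\epsilon_t}(\bu_t)}{1+\epsilon_t}.
\]
As $w_i\le1$, the matrix $\bG_t$ is positive definite when $\epsilon_t>0$. Thus $\Delta_t$ and $\epsilon_t$ stay positive.

If $\Delta_t\le\Delta_0$, then $\epsilon_t\le\epsilon_0$, and the proposition gives
\[
\|\bG_t\|_2\le q:=1-\frac{c}{(1+\epsilon_0)(1+\epsilon_0d/\|\bu_\star\|^2)}<1 .
\]
By induction, $\Delta_{t+1}\le q\Delta_t$ for all $t$. In particular $\Delta_t\to0$ and $\epsilon_t\to0$.

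Once $\Delta_t\le r/2$, every index satisfies $|s_i-z_i|\le y_i/2$. Lemma \ref{lem:weights} then gives $w_i\ge p_i\ge1/(1+4\epsilon_t/r^2)$, so
\[
\|\bG_t\|_2\le1-\frac1{(1+\epsilon_t)(1+4\epsilon_t/r^2)}\le(1+4/r^2)\,\epsilon_t .
\]
This proves \eqref{eq:fast}. It follows that $\theta_t=\sup_{j\ge t}(\Delta_j/\Delta_{j-1})^2$ is nonincreasing, is at most $q^2$, and tends to zero. The sequence
\[
\kappa_t=\frac{1+\theta_t}{1-\theta_t}+\frac1t
\]
decreases strictly to $1$ and satisfies $1-2/(\kappa_t+1)\ge\theta_t\ge\Delta_t^2/\Delta_{t-1}^2$. Multiplying these inequalities gives \eqref{eq:main}.
\end{proof}

\subsection{Supplemental Proofs}
\label{subsec:supp}

All of the probability is in Section \ref{subsubsec:gauss}, where neither $\bu$ nor $\epsilon$ appears. Section \ref{subsubsec:pd} then proves Proposition \ref{prop:pd} deterministically.

\subsubsection{A Supplemental Lemma}
\label{subsubsec:gauss}

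Let $\bA$ be the $n\times d$ matrix with rows $\ba_i^T$, where $n\ge d$. We use the following standard facts, in which $\beta>0$.
\begin{itemize}
\item With probability at least $1-2e^{-\beta^2/2}$, all singular values of $\bA$ are within $\sqrt d+\beta$ of $\sqrt n$ \cite[Theorem II.13]{DS}.
\item If $\phi$ is $L$-Lipschitz and $\bg$ is a standard Gaussian vector, then $\Pr(\phi(\bg)>\E\phi(\bg)+\beta)\le e^{-\beta^2/(2L^2)}$ \cite[Theorem 5.6]{BLM}.
\item The unit sphere of $\R^d$ has a $1/2$-net with at most $5^d$ points \cite[Corollary 4.2.13]{Ver}.
\end{itemize}

\begin{lemma}\label{lem:gauss}
Let $\|\bu_\star\|=1$, $d\ge5$ and $n\ge36d$, and put $\xi_i=d\,y_i^2/\|\ta_i\|^2$. There is an absolute constant $K$ such that, with probability at least $1-3/n-3e^{-2d}$:
\begin{enumerate}
\item[(a)] $\|\bSigma^{1/2}-\bI\|_2\le3\sqrt{d/n}\le1/2$.
\item[(b)] $\frac1n\sum_if_i\,\ta_i\ta_i^T\preceq400\,\bI$ for every $\bff$ in
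\[
T=\Big\{\bff\in[0,n/d]^n:\ \frac1n\sum_if_i^2\le1\Big\}.
\]
\item[(c)] $\max_i\xi_i\le K\log n$ and $\frac1n\sum_i\big(\xi_i^{-1/8}+\xi_i^4/y_i^2\big)\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the first fact with $\beta=2\sqrt d$. It fails with probability at most $2e^{-2d}$.

(b) Define a norm on $\R^n$ by
\[
\phi(\bg)=\max_{\bff\in T}\Big(\frac1n\sum_if_ig_i^2\Big)^{1/2}.
\]
Since $f_i\le n/d$, it is $d^{-1/2}$-Lipschitz. By Cauchy-Schwarz, $\phi(\bg)^4\le\frac1n\sum_ig_i^4$. For a fixed unit vector $\bv$, the vector $\bA\bv$ is standard Gaussian, so $\E\phi(\bA\bv)\le3^{1/4}<2$ and $\Pr(\phi(\bA\bv)>5)\le e^{-9d/2}$. Except with probability $5^de^{-9d/2}\le e^{-2d}$, we thus have $\phi(\bA\bv)\le5$ on a $1/2$-net. The maximum $m$ of $\phi(\bA\bv)$ over the sphere then satisfies $m\le5+m/2$, so $m\le10$. This says that $\frac1n\sum_if_i\ba_i\ba_i^T\preceq100\,\bI$ for all $\bff\in T$. By (a), whitening costs a factor of at most $4$.

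(c) By (a), $\xi_i$ is within a factor of $4$ of $\zeta_i=d\,y_i^2/\|\ba_i\|^2$, so it suffices to treat the i.i.d.\ variables $\zeta_i$. The direction of $\ba_i$, which determines $\zeta_i$, is independent of its length. Hence $\E[y_i^2\mid\zeta_i]=\zeta_i$, and Jensen's inequality gives
\[
\E e^{\zeta_i/4}\le\E e^{y_i^2/4}=\sqrt2,\qquad
\E\zeta_i^{-1/4}\le\E y_i^{-1/2}<\infty .
\]
By the first bound and Markov's inequality, $\max_i\zeta_i\le8\log n$ except with probability $\sqrt2/n$. Next let
\[
X_i=\zeta_i^{-1/8}+\zeta_i^4/y_i^2=\zeta_i^{-1/8}+\zeta_i^3\cdot d/\|\ba_i\|^2 .
\]
We have $\E(d/\|\ba_i\|^2)^2=\frac{d^2}{(d-2)(d-4)}\le9$. Together with independence and the two bounds above, this gives $\E X_i^2\le K_0^2$ for an absolute constant $K_0$. By Chebyshev's inequality, $\frac1n\sum_iX_i\le2K_0$ except with probability $1/n$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:pd}}
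\label{subsubsec:pd}

We choose a level $\mu$ that most weights exceed and apply Lemma \ref{lem:gauss}(b) to the shortfalls.

\begin{proof}
Dividing $\bu$ and $\bu_\star$ by $\|\bu_\star\|$, and $\epsilon$ by $\|\bu_\star\|^2$, leaves the weights unchanged. We may therefore assume $\|\bu_\star\|=1$ and work on the event of Lemma \ref{lem:gauss}. Note that $p_i=\xi_i/(\xi_i+4\epsilon d)$. For a constant $\tau\in(0,1)$ to be chosen, set
\[
\mu=\frac{\tau}{\tau+4\epsilon d},\qquad f_i=\max\{0,\,1-w_i/\mu\},
\]
and write $h_i=|s_i-z_i|$. Lemma \ref{lem:weights} gives three cases.
\begin{itemize}
\item If $\xi_i\le\tau$, then $w_i\ge-p_i\ge-\mu$, so $f_i\le2$.
\item If $\xi_i>\tau$ and $h_i\le y_i/2$, then $w_i\ge p_i\ge\mu$, so $f_i=0$.
\item If $\xi_i>\tau$ and $h_i>y_i/2$, then $w_i\ge-p_i\ge-\mu\xi_i/\tau$, so $f_i\le2\xi_i/\tau$.
\end{itemize}
In every case,
\[
f_i\le2+\frac{2\xi_i}{\tau},\qquad
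f_i^2\le4\Big(\frac{\tau}{\xi_i}\Big)^{1/8}+\frac{8}{\tau^2}\,\frac{\xi_i^2}{y_i}\,h_i .
\]
By \eqref{eq:white}, $\frac1n\sum_ih_i^2=\|\bu-\bx\|^2\le4\delta^2$. Lemma \ref{lem:gauss}(c) and Cauchy-Schwarz now yield
\begin{align*}
\frac1n\sum_if_i^2&\le4K\tau^{1/8}+\frac{16\sqrt K\,\delta}{\tau^2},\\
\max_if_i&\le2+\frac{2K\log n}{\tau}.
\end{align*}
Choose $\tau$, and then $\delta\in(0,1)$, so that the first bound is at most $800^{-2}$. Since $(\log n)/n$ is decreasing for $n\ge3$, the condition $n\ge Cd\log d$ with $C\ge36$ implies $d(\log n)/n\le(2+\log C)/C$. We can thus choose $C$ so that the second bound is at most $n/(800d)$ and $3\sqrt{d/n}\le\delta$. None of these choices depends on $\bu$ or $\epsilon$.

Lemma \ref{lem:gauss}(a) now gives $\|\bx-\bu_\star\|\le\delta$. Finally, $800\bff\in T$ and $w_i\ge\mu(1-f_i)$, so Lemma \ref{lem:gauss}(b) gives
\[
\bM_\epsilon(\bu)\succeq\mu\Big(\bI-\frac1n\sum_if_i\,\ta_i\ta_i^T\Big)\succeq\frac\mu2\,\bI\succeq\frac{\tau/8}{1+\epsilon d}\,\bI .
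\]
This is the claim with $c=\tau/8$.
\end{proof}

\section{Conclusion}

The superlinear convergence of BWGD-DS follows from the factorization \eqref{eq:factor}. The matrix in it is positive definite on a ball of constant relative radius for every smoothing level, which gives convergence. Its weights tend to one along the iteration, which makes the convergence superlinear.

Two questions remain. The first is whether the factor $\log d$ in the sample size can be removed. For the quartic loss, Liu, Wang and Wu \cite{LWW} show that local one-point convexity fails when $n=o(d\log d)$, which suggests that one would have to follow the trajectory instead of treating a whole ball. The second is the complex case, where the global phase ambiguity must be built into the factorization.

\end{document}
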